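# A Short Proof of the Finite-$k$ Decomposition of Tail Forecast Error

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gumbel-tail method predicts a model's worst deployment score from a line fitted to its $k$ highest evaluation scores. Schwarzer and Niekum (2026a) split the error of this prediction into a rank term, a curvature term and a bounded remainder. Their proof nests a Taylor expansion of the tail inside a $k$-variable Taylor expansion of the estimator. We give a simpler proof in which the second expansion is unnecessary: the estimator is exactly a linear form plus a multiple of a sum of squares. The linear form produces both leading terms, and the mean value theorem bounds the squares. The same identity also removes two hypotheses of the theorem, small curvature and a lower bound on the regression denominator, and gives an explicit constant.

## 1. Introduction

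A deployed model sees far more inputs than any evaluation does, so its worst behavior usually has to be predicted. Jones et al. (2025) make this prediction by regressing log-survival on the highest evaluation scores and solving the fitted line for the score at deployment scale. Schwarzer and Niekum (2026a) explain where the error of this forecast comes from. Their main theorem, Proposition 1 in their Appendix G.2, separates the randomness of the ranks from the curvature of the tail and bounds what is left.

The difficulty is that the forecast is a nonlinear function of the scores. The original proof expands the tail-quantile curve and rescales the scores by an equivariance identity. It then confines them to a neighborhood where the estimator has uniformly bounded first and second derivatives, and applies Taylor's theorem in $k$ variables. Finally it substitutes the first expansion into the second and merges the remainders.

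We replace all of this work on the estimator by the expansion of one square. The inverse slope of the fit is a quadratic form divided by a linear form, so its distance from its linearization can be written down exactly. This gives a formula for the remainder, Eq. (8), with no rescaling, no neighborhood argument and no second derivatives of the estimator. Only one-variable calculus is needed to bound it.

Section 4 contains the complete proof. Section 5 strengthens the theorem and derives its asymptotic and mixture forms.

## 2. Related work

**The finite-$k$ decomposition.** The theorem, its formulation in terms of random offsets, and the Taylor expansion of the quantile curve are taken from Schwarzer and Niekum (2026a). A revised version (Schwarzer and Niekum, 2026b) states the result as Proposition 3, still assuming three derivatives and a lower bound on the denominator. Our numbering and our comparison refer to the proof in the workshop version; we know of no different proof. We use none of their results as an input.

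**Extrapolation error.** Estimating large quantiles from a fixed number of top observations goes back at least to Weissman (1978). Albert et al. (2020) interpret the extrapolation error of several extreme-quantile estimators as a first-order Taylor remainder. Here the randomness and nonlinearity of the line fit must be handled as well.

**Classical identities.** Our tools are old, and we verify each where it is used. Eq. (1) is the identity behind Chebyshev's sum inequality, often named after Korkine. Reading a regression slope as an average of pairwise slopes is usually credited to Jacobi; see Buja et al. (2019, Section 10). Eq. (7) is the tangent identity for a quadratic-over-linear function, which Nock et al. (2016) treat in the general setting of Bregman divergences. One variance estimate in Section 5.1 is a weak form of the inequality of Bhatia and Davis (2000). Our contribution is their application to this forecast.

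## 3. Background: the forecast and its random offsets

Section 3.1 defines the estimator, and Section 3.2 writes its error in terms of the tail-quantile curve.

### 3.1. The inverse line fit

Fix $k\ge2$, and let $a_j=-\log j$ for $1\le j\le k$. For $u,v\in\mathbb R^k$, with bars denoting coordinate means, put

$$
\langle u,v\rangle:=\sum_{j}(u_j-\bar u)(v_j-\bar v)=\frac1k\sum_{i<j}(u_i-u_j)(v_i-v_j). \tag{1}
$$

The two expressions agree because both expand to $\sum_j u_jv_j-k\bar u\bar v$. Write $A(v)=\langle a,v\rangle$ and $B(v)=\langle v,v\rangle$. By (1), $A(v)>0$ whenever $v_1>\dots>v_k$.

Regressing $a$ on a score vector $x$ and solving the fitted line at offset $r$ gives

$$
\mathcal I_r(x)=\bar x+c\,\frac{B(x)}{A(x)},\qquad c:=r-\bar a. \tag{2}
$$

Schwarzer and Niekum call this same function $\mathcal J_r$ when it is applied to scores. Their theorem also involves the linear form

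$$
D\mathcal I_r(t)[v]=\bar v+c\,\frac{2A(t)\langle t,v\rangle-B(t)A(v)}{A(t)^2}. \tag{3}
$$

We use only this formula, and never the fact that it is a derivative.

### 3.2. Random offsets

Let $F$ be a continuous distribution function and $\bar F=1-F$. Its tail-quantile curve $q(s)=F^{-1}(1-e^{-s})$ is strictly increasing. Draw independent i.i.d. samples from $F$: a fit sample of size $m\ge k$, with top scores $X_1>\dots>X_k$, and a deployment sample of size $N$, with maximum $Y$. Set

$$
y=\log m,\qquad r=\log(N/m),\qquad t_j=-\log\big(m\bar F(X_j)\big),\qquad z=r-\log\big(N\bar F(Y)\big).
$$

In the notation of Schwarzer and Niekum, $t=T_m$ and $z=r+W_N$. Outside a null set, which we discard,

$$
t_1>\dots>t_k,\qquad X_j=q(y+t_j),\qquad Y=q(y+z).
$$

The forecast is $\widehat Q=\mathcal I_r(X)$, where $X=(X_1,\dots,X_k)$. Scalar functions act on vectors coordinatewise, so $t^2=(t_1^2,\dots,t_k^2)$.

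## 4. Theory: the forecast is a linear form plus squares

How far is the forecast from being linear in the scores? Section 4.1 computes the difference exactly and deduces the expansion. Section 4.2 checks that the expansion applies with high probability.

### 4.1. The expansion

For $b,\eta>0$, define

$$
\mathcal E_{b,\eta}=\Big\{\max_j|t_j|\le b,\ \ |z|\le b,\ \ A(t)\ge\eta\Big\},
\qquad
M_i=\sup_{|s-y|\le b}|q^{(i)}(s)|.
$$

**Main result.** The following is Proposition 1 of Schwarzer and Niekum (2026a), with $b$ in place of their $B_0$. Their smallness hypothesis is $(M_2+M_3)/q'(y)\le\varepsilon$ for some constant $\varepsilon>0$. Taking $\varepsilon=1/(2b)$, it implies the hypothesis below.

**Proposition 1** (forecast error expansion)**.** *Fix $k\ge2$ and $r$.*

*(a) Let $b,\eta>0$. Suppose that $q$ is $C^3$ on $[y-b,y+b]$, that $q'(y)>0$, and that $M_2\le q'(y)/(2b)$. Then on $\mathcal E_{b,\eta}$,*

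$$
\widehat Q-Y=q'(y)\big(\mathcal I_r(t)-z\big)+\frac{q''(y)}2\big(D\mathcal I_r(t)[t^2]-z^2\big)+\mathcal R, \tag{4}
$$

*where, for a constant $C$ depending only on $k,r,b,\eta$,*

$$
|\mathcal R|\le C\,q'(y)\left[\Big(\frac{M_2}{q'(y)}\Big)^2+\frac{M_3}{q'(y)}\right]. \tag{5}
$$

*(b) For every $\delta>0$ there are $b,\eta>0$ such that $\Pr(\mathcal E_{b,\eta})\ge1-\delta$ at all sample sizes.*

*Proof of (a).* Write $L=D\mathcal I_r(t)$ and $\lambda=A(X)/A(t)>0$.

*The identity.* Divide $B(X-\lambda t)=B(X)-2\lambda\langle t,X\rangle+\lambda^2B(t)$ by $A(X)=\lambda A(t)$. By (2) and (3), the result gives

$$
\widehat Q=L[X]+c\,\frac{B(X-\lambda t)}{\lambda A(t)}. \tag{7}
$$

The form $L$ is linear, with $L[(1,\dots,1)]=1$ and $L[t]=\mathcal I_r(t)$. Substituting

$$
q(y+u)=q(y)+q'(y)u+\tfrac12q''(y)u^2+e(u)
$$

into $L[X]-Y$ therefore gives (4), with

$$
\mathcal R=L[e(t)]-e(z)+c\,\frac{B(X-\lambda t)}{\lambda A(t)}. \tag{8}
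$$

*The bound.* On $\mathcal E_{b,\eta}$, the coefficients of the linear form (3) are bounded in terms of $k,r,b,\eta$. Taylor's theorem gives $|e|\le b^3M_3/6$ on $[-b,b]$. So the first two terms of (8) are bounded by a constant times $M_3$.

By the mean value theorem, each slope $s_{ij}=(X_i-X_j)/(t_i-t_j)$ is within $h:=bM_2\le q'(y)/2$ of $q'(y)$. So is $\lambda$, since by (1) it is the average of these slopes with positive weights proportional to $(a_i-a_j)(t_i-t_j)$. Hence $\lambda A(t)\ge q'(y)\eta/2$, and

$$
B(X-\lambda t)=\frac1k\sum_{i<j}(s_{ij}-\lambda)^2(t_i-t_j)^2\le4h^2B(t)\le4kb^4M_2^2 .
$$

The last term of (8) is thus at most $8|c|kb^4M_2^2/(\eta\,q'(y))$ in absolute value, which proves (5). $\square$

### 4.2. Probability of the event

The original argument for (b) passes to the limiting law of the offsets. A direct estimate works at every sample size.

*Proof of (b).* The variables $U_j=\bar F(X_j)$ are the $k$ smallest of $m$ independent uniforms, so $\mathbb E[U_k]=k/(m+1)$. The union bound and Markov's inequality give

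$$
\Pr(t_1>b)=\Pr(mU_1<e^{-b})\le e^{-b},\qquad
\Pr(t_k<-b)=\Pr(mU_k>e^{b})\le ke^{-b}.
$$

The same two bounds for $\bar F(Y)$, the smallest of $N$ uniforms, give $\Pr(|z|>b)\le e^{r-b}+e^{-r-b}$.

Keeping only the pair $(1,2)$ in (1) gives $A(t)\ge(t_1-t_2)/(2k)$. Since $U_1/U_2$ is uniform on $(0,1)$, the gap $t_1-t_2$ is standard exponential, and so $\Pr(A(t)<\eta)\le2k\eta$. Altogether,

$$
\Pr(\mathcal E_{b,\eta})\ge1-(k+1+2\cosh r)e^{-b}-2k\eta .
$$

Take $b$ large and $\eta$ small. $\square$

The original statement also mentions the limiting offsets $T_j=-\log\Gamma_j$ and $\zeta=-\log E$. Here $\Gamma_j$ are the partial sums of independent standard exponentials, and $E$ is one more such exponential. Its claims about them are immediate. The variables $T$, $\zeta$ and $A(T)$ are almost surely finite, hence tight. Also $T$ is almost surely strictly decreasing, so $A(T)>0$ by (1).

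## 5. Extensions: fewer hypotheses from the same identity

Eq. (8) was derived without any assumption on the size of $M_2$ or $A(t)$. This section shows that the bound does not need those assumptions either.

### 5.1. An explicit remainder bound

**Proposition 2** (expansion without smallness or denominator conditions)**.** *Suppose that $q$ is $C^2$ on $[y-b,y+b]$ and $q'(y)>0$. Put $\omega=\sup_{|s-y|\le b}|q''(s)-q''(y)|$. Whenever $t_1,\dots,t_k,z\in[-b,b]$, Eq. (4) holds with*

$$
|\mathcal R|\le(1+6k|c|)\left(\frac{b^3M_2^2}{q'(y)}+b^2\omega\right).
$$

*If $q$ is $C^3$, then $\omega\le bM_3$, so (5) holds with $C=(1+6k|r-\bar a|)\,b^3$.*

*Proof.* Keep the notation of Section 4.1. Let $\mathsf E$ denote the average over pairs $i<j$ with weights $(a_i-a_j)(t_i-t_j)/(kA(t))$, so that $\lambda=\mathsf E s$. Define

$$
\rho_{ij}=\frac{t_i-t_j}{a_i-a_j},\qquad \sigma_{ij}=\frac{e(t_i)-e(t_j)}{t_i-t_j}.
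$$

By (1) and (3), Eq. (8) reads

$$
\mathcal R=\overline{e(t)}-e(z)+c\,\mathsf E\big[\rho\,(2\sigma-\mathsf E\sigma)\big]+\frac c\lambda\,\mathsf E\big[\rho\,(s-\lambda)^2\big].
$$

Since $a_i-a_j=\log(j/i)\ge1/k$, we have $0<\rho\le2kb$. Since $e(0)=e'(0)=0$ and $|e''|\le\omega$, we have $|e|\le b^2\omega/2$ and $|\sigma|\le b\omega$. The first three terms therefore total at most $(1+6k|c|)b^2\omega$ in absolute value.

For the last term, let $V=\mathsf E[(s-\lambda)^2]$. The slopes are positive and lie within $h=bM_2$ of $q'(y)$, so

$$
V\le\mathsf E\big[(s-q'(y))^2\big]\le h^2,\qquad V=\mathsf E\big[s(s-\lambda)\big]\le2h\lambda .
$$

Hence $q'(y)V\le\lambda V+hV\le3h^2\lambda$. The last term is then at most $2kb|c|V/\lambda\le6k|c|b^3M_2^2/q'(y)$ in absolute value. $\square$

### 5.2. The asymptotic form

Eq. (1) of Schwarzer and Niekum (2026a) states the decomposition with remainder $o_p(q'(y))$ under the condition $q''/q'\to0$. Their appendix derives it with an additional condition on $q'''$. Proposition 2 shows that the first condition is enough.

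**Corollary 3.** *Suppose that $q$ is $C^2$ with $q'>0$ on a half-line, and that $q''(s)/q'(s)\to0$ as $s\to\infty$. For fixed $k$ and $r$, Eq. (4) holds with $\mathcal R=o_p(q'(y))$ as $m\to\infty$.*

*Proof.* Fix $b$, and let $\kappa=\sup_{|s-y|\le b}|q''(s)|/q'(s)$, which tends to zero. On this window $q'\le q'(y)+bM_2$, so $M_2\le\kappa\,(q'(y)+bM_2)$. For large $m$ this gives $M_2/q'(y)\le\kappa/(1-b\kappa)\to0$. Since $\omega\le2M_2$, Proposition 2 shows that $\mathcal R/q'(y)\to0$ uniformly on $\mathcal E_{b,\eta}$. By Proposition 1(b), this event can be given probability arbitrarily close to one. $\square$

### 5.3. A rare component missing from the fit sample

The occupancy term enters as in Schwarzer and Niekum (2026a, Appendix G.5). Let $F$ be a mixture of a continuous bulk law $F_0$ and a rare law. Condition on the fit sample having no rare points and the deployment sample having $\ell<N$ of them. Let $Y_0$ and $Y_1$ be the bulk and rare deployment maxima, with $Y_1=-\infty$ if $\ell=0$. Since $Y=\max(Y_0,Y_1)$,

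$$
\widehat Q-Y=(\widehat Q-Y_0)-(Y_1-Y_0)_+ .
$$

The proofs of Propositions 1(a) and 2 are deterministic. They therefore apply to $\widehat Q-Y_0$, with $q$ and $t$ defined from $F_0$ and with $z=-\log(m\bar F_0(Y_0))$. The error is then the rank term plus the curvature term, minus the occupancy gap $(Y_1-Y_0)_+$, with the same remainder bounds.

## 6. Discussion

Eq. (8) explains why the remainder bound has two parts. The third-derivative part measures how far the tail-quantile curve is from a parabola. The squared-curvature part measures how much the pairwise slopes disagree with one another. When $N\ge m$ we have $c>0$, so this second contribution can only raise the forecast.

The bounds hold sample by sample, and we make no claim about convergence of the expected error. Proposition 2 applies to strongly curved tails, but it does not say that their remainder is small. For a Pareto tail, for example, $q''/q'$ is constant and the bound stays of order $q'(y)$.

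## References

Clément Albert, Anne Dutfoy, and Stéphane Girard. Asymptotic behavior of the extrapolation error associated with the estimation of extreme quantiles. *Extremes*, 23, 2020.

Rajendra Bhatia and Chandler Davis. A better bound on the variance. *The American Mathematical Monthly*, 107(4):353–357, 2000.

Andreas Buja et al. Models as approximations I: Consequences illustrated with linear regression. *Statistical Science*, 34(4), 2019. arXiv:1404.1578.

Erik Jones, Meg Tong, Jesse Mu, Mohammed Mahfoud, Jan Leike, Roger Grosse, Jared Kaplan, William Fithian, Ethan Perez, and Mrinank Sharma. Forecasting rare language model behaviors, 2025. arXiv:2502.16797.

Richard Nock, Aditya Krishna Menon, and Cheng Soon Ong. A scaled Bregman theorem with applications. In *Advances in Neural Information Processing Systems*, volume 29, 2016.

Will Schwarzer and Scott Niekum. Training ML models with predictable failures. In *Second Workshop on Agents in the Wild: Safety, Security, and Beyond (AIWILD) at ICML*, 2026a.

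Will Schwarzer and Scott Niekum. Training agents to fail predictably: Fine-tuning for forecastable tail risk, 2026b. arXiv:2605.15134.

Ishay Weissman. Estimation of parameters and large quantiles based on the $k$ largest observations. *Journal of the American Statistical Association*, 73(364):812–815, 1978.
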